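# On the Maximum Entropy Rate of Constrained Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For constraints given by a finite graph, Shannon showed that the maximum entropy rate of an input process equals the combinatorial capacity. For general constraints, Böcherer, Mathar, da Rocha and Pimentel obtained the combinatorial capacity as an upper bound. In this work, their bound is replaced by an exact formula, valid for every system that has finite combinatorial capacity and at least one input process. Entropy is measured on the written string, and processes may be non-stationary and use blocks of unbounded length. The maximum entropy rate is a limit of abscissas of convergence of explicit generating functions, and a uniquely decodable process attains it. It can be zero when the combinatorial capacity is positive. As an application, it is shown that with integer symbol weights the maximum is exactly computable for deterministic context-free constraints, whereas for unambiguous context-free constraints it is undecidable whether the maximum is zero or equal to the combinatorial capacity.

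## I. Introduction

Constraints that no finite graph can describe arise in the modelling of genetic sequences [1] and in communication without a common clock [2]. The performance of such a constrained system can be measured in two ways. The combinatorial capacity $\mathsf C$ is the exponential growth rate of the number of accepted strings. The maximum entropy rate refers to a random process that keeps appending blocks to a string, which has to be accepted after every step.

For finite graphs the two quantities agree. This is due to Shannon [3] and was extended to non-integer weights in [4]. For general systems, the main theorem of Böcherer, Mathar, da Rocha and Pimentel [5, Theorem 2] bounds the entropy rate of input processes by $\mathsf C$. It leaves open what the maximum is and whether it is attained. Equality with $\mathsf C$ is known for general run-length sets [2], [6]. In [7], equality is stated for systems that can be represented by a tree without leaves. The proof there optimizes each level of the tree separately, and the resulting distributions need not belong to one process (see Example 2). A related line of work expresses packing dimension through information rates along individual sequences [8]–[10]. We will see that this leads to a different quantity.

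In this work, we determine the maximum entropy rate of every system with $\mathsf C<\infty$ that has an input process. Among the accepted strings that can be continued forever, we keep those that have $d$ accepted prefixes, each carrying at most a fraction $1/d$ of the total weight. Our main result is that the combinatorial capacity of these strings converges, as $d\to\infty$, to the maximum entropy rate, and that the maximum is attained. This also characterizes the systems for which the bound of [5] is tight. As in [5], we require neither stationarity nor bounded block lengths. We measure the entropy of the written string, which is the quantity that the proof in [5] bounds. We also determine the supremum for processes with finitely many choices per step, and we study when the maximum can be computed for context-free constraints.

Section II fixes the setting, and Section III introduces our formula under the name sequential capacity. Section IV shows that it is an upper bound, and Section V constructs a process that attains it. Section VI treats finite supports and pathwise rates. Section VII is devoted to context-free constraints.

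## II. Constrained Systems

Let $\Sigma$ be a countable alphabet. We write $\Sigma^*$ for the set of finite strings, $\varepsilon$ for the empty string, and $\Sigma^+=\Sigma^*\setminus\{\varepsilon\}$. Every string counts as a prefix of itself, and $a\prec b$ means that $a$ is a proper prefix of $b$.

**Definition 1.** A *constrained system* $A=(\mathcal A,w)$ is a set $\mathcal A\subseteq\Sigma^+$ of *accepted* strings with a weight function $w\colon\mathcal A\to\mathbb R_{>0}$. We call $w$ *additive* if the symbols have positive weights and the weight of a string is the sum of the weights of its symbols. In that case $w$ is defined on all of $\Sigma^*$.

In [5], it is required that $w(ab)=w(a)+w(b)$ when all three strings are accepted. We need no such condition unless we assume additivity explicitly.

### A. Generating Functions

For a set $\mathcal B$ of weighted strings and real $s>0$, let
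$$
G_{\mathcal B}(s)=\sum_{b\in\mathcal B}e^{-w(b)s},\qquad Q(\mathcal B)=\inf\{s>0: G_{\mathcal B}(s)<\infty\}.
$$
Finite sets have $Q=0$, and $Q(\mathcal B\cup\mathcal B')=\max\{Q(\mathcal B),Q(\mathcal B')\}$. By [5, Theorem 1], the combinatorial capacity is $\mathsf C=Q(\mathcal A)$.

*We assume throughout that $\mathsf C<\infty$.* In particular, only finitely many accepted strings lie below any given weight. The following standard fact turns divergence into a counting statement.

**Lemma 1.** *Let $\mathcal B\subseteq\mathcal A$ and $0<r<Q(\mathcal B)$. For infinitely many integers $t$, the finite set*
$$
\mathcal B[t]=\{b\in\mathcal B: t-1<w(b)\le t\}
$$
*has at least $e^{rt}$ elements.*

*Proof.* Otherwise, apart from finitely many terms, $G_{\mathcal B}(s)$ is at most $\sum_{t\ge1}e^{rt-s(t-1)}$. This is finite for all $s>r$, so $Q(\mathcal B)\le r$. ∎

### B. Input Processes

**Definition 2.** Let $Y=\{Y_l\}_{l\ge1}$ be a sequence of random blocks in $\Sigma^+$. Let $X_l=Y_1\cdots Y_l$ be their concatenation, with probability mass function (PMF) $p_{X_l}$ and support $\mathcal X_l$. We call $Y$ an *input process* of $A$ if the $\mathcal X_l$ are pairwise disjoint subsets of $\mathcal A$ and all $\mathrm E[w(X_l)]$ are finite. Its *entropy rate*, in nats, is
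$$
\bar{\mathrm H}(Y)=\limsup_{l\to\infty}\frac{\mathrm H(X_l)}{\mathrm E[w(X_l)]}.\tag{1}
$$
The process is *uniquely decodable* if $X_l$ determines $(Y_1,\dots,Y_l)$ for every $l$.

This is the notion of input process from [5], with the finiteness of the denominator made explicit. A single block need not be accepted.

The numerator in [5] is $\mathrm H(Y_1,\dots,Y_l)$, and the proof there identifies it with $\mathrm H(X_l)$. Example 1 shows that disjoint supports do not justify this step. One must either use (1) or admit only uniquely decodable processes. Our results hold under both conventions, because our upper bounds apply to all input processes and the processes achieving our lower bounds are uniquely decodable.

> **Example 1: Entropy of block boundaries.** Let $\mathcal A=\{\mathtt0,\mathtt1\}^+$ with unit symbol weights. Let $X_l$ consist of the first $3l-U_l$ bits of a fair coin sequence, where the $U_l$ are uniform on $\{0,1,2\}$ and independent of each other and of the coins. The supports are disjoint, $\mathrm E[w(X_l)]=3l-1$, and
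> $$\mathrm H(Y_1,\dots,Y_l)=l\ln3+(3l-1)\ln2.$$
> With this numerator, the rate would be $\ln 2+\frac13\ln3>\mathsf C$.

## III. Sequential Capacity

A *chain* is an infinite sequence $a_1\prec a_2\prec\cdots$ of accepted strings. Chains underlie the $\delta$-limit of a language, whose Hausdorff dimension is studied in [11]. We call a string *live* if it belongs to a chain, and we write $\mathcal L$ for the set of live strings. Every accepted prefix of a live string is live, and every live string has infinitely many live extensions.

An input process almost surely follows a chain, so $\mathcal X_l\subseteq\mathcal L$. Conversely, each chain defines a deterministic input process. Thus input processes exist if and only if $\mathcal L\ne\emptyset$, *which we assume from now on.*

Discarding the strings that are not live does not yet give the maximum entropy rate. The first $d$ steps of a process have a fixed expected weight, which eventually becomes a negligible part of the total. The next definition takes this into account.

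**Definition 3.** For $d\in\mathbb N$, let
$$
\mathcal A_d=\{a\in\mathcal L:\ a\text{ has at least }d\text{ accepted prefixes of weight at most }w(a)/d\}.
$$
The *sequential capacity* of $A$ is
$$
\mathsf C_{\rm seq}=\lim_{d\to\infty}Q(\mathcal A_d).\tag{2}
$$

Since $\mathcal L=\mathcal A_1\supseteq\mathcal A_2\supseteq\cdots$, the limit is an infimum, and $\mathsf C_{\rm seq}\le\mathsf C$.

> **Example 2: Sequential capacity zero.** Let $\mathcal A=\mathcal E:=\{\mathtt0,\mathtt1\}^*\mathtt c^+$ with unit symbol weights. All accepted strings are live. For a binary string $u$ of length $m$, we have $u\mathtt c^n\in\mathcal A_d$ exactly when $m+n\ge d(m+d)$. Hence
> $$G_{\mathcal A_d}(s)=\frac1{1-e^{-s}}\sum_{m\ge0}2^me^{-sd(m+d)},\qquad Q(\mathcal A_d)=\frac{\ln2}{d}.$$
> Thus $\mathsf C=\ln2$ and $\mathsf C_{\rm seq}=0$. The language is regular, but it is not closed under prefixes, so Shannon's theorem does not apply. It has a tree representation without leaves in the sense of [7], with infinitely many branches $u\mathtt c$ at the root.

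For $u\in\Sigma^*$, let $\delta(u)$ be the number of accepted prefixes of $u$. The following lower bound will be used several times.

**Lemma 2.** *Let $w$ be additive, $u,v\in\Sigma^*$ and $\mathcal B\subseteq\Sigma^*$. If $\delta(u)\ge d$ and $u\mathcal Bv\subseteq\mathcal L$, then $Q(\mathcal A_d)\ge Q(\mathcal B)$.*

*Proof.* Every string in $u\mathcal Bv$ of weight at least $d\,w(u)$ lies in $\mathcal A_d$. This excludes only finitely many strings, and $G_{u\mathcal Bv}(s)=e^{-w(uv)s}G_{\mathcal B}(s)$. ∎

## IV. The Relation Between Sequential Capacity and Entropy Rates

As in [5], the upper bound rests on the information inequality [12]. Let $Z$ take values in a countable set $\mathcal B$, and let $f\ge0$ be a function on $\mathcal B$ for which $e^{-f}$ is summable. Comparing the PMF of $Z$ with the PMF proportional to $e^{-f}$ gives
$$
\mathrm H(Z)\le\mathrm E[f(Z)]+\ln\sum_{b\in\mathcal B}e^{-f(b)}.\tag{3}
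$$
The argument in [5] treats the time instants separately. We retain the fact that $X_1,\dots,X_d$ are prefixes of all later strings.

**Lemma 3.** *Every input process $Y$ of $A$ satisfies $\bar{\mathrm H}(Y)\le\mathsf C_{\rm seq}$.*

*Proof.* Fix $d$, $s>Q(\mathcal A_d)$ and $s'>\mathsf C$. The random variable $W=w(X_1)+\dots+w(X_d)$ has finite mean.

For $l\ge d$, the strings $X_1,\dots,X_d$ are distinct accepted prefixes of the live string $X_l$. If $X_l\notin\mathcal A_d$, one of them has weight greater than $w(X_l)/d$, and therefore $w(X_l)\le dW$. Apply (3) with $f=sw$ on $\mathcal A_d$ and $f=s'w$ on $\mathcal A\setminus\mathcal A_d$. This gives
$$
\mathrm H(X_l)\le s\,\mathrm E[w(X_l)]+s'd\,\mathrm E[W]+\ln\bigl(G_{\mathcal A_d}(s)+G_{\mathcal A}(s')\bigr).\tag{4}
$$
The last two terms are finite and independent of $l$.

The strings $X_1,X_2,\dots$ are distinct, and only finitely many accepted strings lie below any weight. Hence $w(X_l)\to\infty$ almost surely, and $\mathrm E[w(X_l)]\to\infty$ by Fatou's lemma. Dividing (4) by $\mathrm E[w(X_l)]$ yields $\bar{\mathrm H}(Y)\le s$. Now let $s\downarrow Q(\mathcal A_d)$ and then $d\to\infty$. ∎

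In particular, every input process in Example 2 has entropy rate zero.

## V. Maxentropic Input Processes

Lemma 1 provides large sets of strings of nearly equal weight. Strings in different sets need not be prefixes of one another, so a single realization may be unable to visit more than one set. We therefore let the process select one set at random and reach the $n$th set at time $n$. The probabilities are chosen such that the $n$th set dominates the expected weight at time $n$. The light prefixes in Definition 3 allow the realizations heading for later sets to wait at negligible cost.

**Definition 4.** A *string tree* is a rooted tree whose nodes are distinct strings, such that the root is $\varepsilon$, all other nodes are live, and each parent is a proper prefix of its children. The *level* of a node is its distance from the root.

Each node determines its level and its ancestors. Consequently, a random infinite path $\varepsilon,X_1,X_2,\dots$ in a string tree defines a uniquely decodable input process, provided that all $\mathrm E[w(X_l)]$ are finite.

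**Lemma 4.** *Let $0<r<\mathsf C_{\rm seq}$, $n\in\mathbb N$ and $\eta>0$, and let $\mathcal F\subseteq\mathcal A$ be finite. For arbitrarily large $t$, there is a finite string tree that avoids $\mathcal F$ and has the following properties.*

1. *It has at least $e^{rt}$ leaves, all on level $n$ and of weight at most $t$.*
2. *Its nodes on levels $1,\dots,n-1$ have weight at most $\eta t$.*

*Proof.* Choose an integer $d\ge\max\{2,\ n+|\mathcal F|,\ 1/\eta\}$. Since $Q(\mathcal A_d)>r$, Lemma 1 gives arbitrarily large $t\ge2$ for which $\mathcal S=\mathcal A_d[t]$ has at least $e^{rt}$ elements and is disjoint from $\mathcal F$. Let
$$
\mathcal P=\{b\in\mathcal A\setminus\mathcal F: w(b)\le t/d\}.
$$
Because $t/d\le t-1$, the sets $\mathcal P$ and $\mathcal S$ are disjoint. Each $a\in\mathcal S$ has at least $d-|\mathcal F|\ge n$ prefixes in $\mathcal P$, and these are live and proper. Let $b_1(a)\prec\dots\prec b_{n-1}(a)$ be the $n-1$ shortest of them. We take the union of the paths
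$$
\varepsilon,\ b_1(a),\ \dots,\ b_{n-1}(a),\ a\qquad(a\in\mathcal S).
$$
The prefixes of $b_i(a)$ in $\mathcal P$ are exactly $b_1(a),\dots,b_i(a)$. Thus the level and the parent of $b_i(a)$ are determined by this string alone, and the union is a string tree. Both properties hold by the choice of $\mathcal S$ and $d$. ∎

We can now prove our main result.

**Theorem 1.** *Let $A$ be a constrained system with $\mathsf C<\infty$ that has an input process. Then*
$$
\max_Y\bar{\mathrm H}(Y)=\mathsf C_{\rm seq},
$$
*where $Y$ ranges over the input processes of $A$. The maximum is attained by a uniquely decodable process for which the upper limit in (1) is a limit.*

*Proof.* Lemma 3 gives the upper bound. If $\mathsf C_{\rm seq}=0$, a deterministic process attains it. Otherwise, choose $0<r_n<\mathsf C_{\rm seq}$ with $r_n\to\mathsf C_{\rm seq}$.

We construct string trees $T_1,T_2,\dots$ that have only the root in common. In stage 1, let $T_1$ consist of the root and one live string. Before stage $n\ge2$, the trees $T_1,\dots,T_{n-1}$ are finite and have all their leaves on level $n-1$. Stage $n$ has three steps.

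1. Give each of these leaves exactly one child, each time taking a live extension that has not been used before. This is possible because only finitely many strings are in use.
2. Let $\mathcal F_n$ be the set of all nonempty strings now in use, and set
$$M_n=n\Bigl(1+\max_{a\in\mathcal F_n}w(a)\Bigr).$$
3. Apply Lemma 4 with $r_n$, $n$, $\mathcal F_n$ and $\eta=2^{-n}/M_n$, taking $t=t_n\ge2^nM_n$. Call the resulting tree $T_n$, and set $p_n=M_n/t_n\le2^{-n}$.

After all stages, the union of the $T_n$ is a string tree. Exactly one infinite path passes through each node on level $n$ of $T_n$.

Set $p_1=1-\sum_{n\ge2}p_n\ge\frac12$. Draw an index $J$ with $\mathrm P[J=n]=p_n$, draw a node uniformly from level $J$ of $T_J$, and let $\varepsilon,X_1,X_2,\dots$ be the path through this node.

Fix $n\ge2$. If $J<n$, then $X_n\in\mathcal F_n$. If $J=n$, then $w(X_n)\le t_n$. If $J=m>n$, then $w(X_n)\le2^{-m}t_m/M_m$. Using $p_mt_m=M_m$, we obtain
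$$
\mathrm E[w(X_n)]\le\Bigl(\frac{M_n}{n}-1\Bigr)+M_n+\sum_{m>n}2^{-m}\le\Bigl(1+\frac1n\Bigr)M_n.\tag{5}
$$
The bound for $J=m>n$ also holds at $n=1$ and shows that $\mathrm E[w(X_1)]<\infty$. Hence the path defines a uniquely decodable input process.

Given $J=n$, the string $X_n$ is uniform on at least $e^{r_nt_n}$ values. Therefore
$$
\mathrm H(X_n)\ge\mathrm H(X_n\mid J)\ge p_nr_nt_n=r_nM_n.\tag{6}
$$
By (5) and (6),
$$
\liminf_{n\to\infty}\frac{\mathrm H(X_n)}{\mathrm E[w(X_n)]}\ge\lim_{n\to\infty}\frac{r_n}{1+1/n}=\mathsf C_{\rm seq}.
$$
Together with Lemma 3, this proves the theorem. ∎

The bound of [5] is thus tight if and only if $Q(\mathcal A_d)=\mathsf C$ for every $d$. This can often be checked without calculating $\mathsf C$ or finding a process.

**Corollary 1.** *Under the assumptions of Theorem 1, the following holds.*

1. *If, for every $d$, only finitely many live strings $a$ have $\delta(a)\le d$, then the maximum entropy rate is $Q(\mathcal L)$.*
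2. *If $w$ is additive and $\mathcal A$ is closed under concatenation, then the maximum entropy rate is $\mathsf C$.*

*Proof.* For 1), let $W$ be the largest weight of a live string with $\delta\le d$. A live string of weight greater than $dW$ has more than $d$ accepted prefixes, and the $d$ shortest have weight at most $W$. So $\mathcal L\setminus\mathcal A_d$ is finite. For 2), all accepted strings are live. Fix $a\in\mathcal A$ and apply Lemma 2 with $u=a^d$, $\mathcal B=\mathcal A$ and $v=\varepsilon$. ∎

By 1), some process attains $\mathsf C$ whenever $\Sigma$ is finite, $\mathcal A$ is closed under nonempty prefixes, and every accepted string has an accepted proper extension. The same holds when the accepted strings are the non-root nodes of a finitely branching string tree without leaves, since the level of a node $a$ is at most $\delta(a)$. For such trees, this establishes the equality stated in [7], provided that a process may cross several branches in one step.

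## VI. Finite Supports and Pathwise Rates

When $\mathsf C_{\rm seq}>0$, the process in Theorem 1 has infinite supports and obtains its entropy from rare, heavy strings. We now show that neither feature can be avoided in general.

**Definition 5.** Let
$$
\mathsf C_{\rm fin}=\sup_{a_1\prec a_2\prec\cdots}\ \inf_k\,Q(\mathcal L\cap a_k\Sigma^*),\qquad
\mathsf C_{\rm path}=\sup_{\emptyset\ne\mathcal K\subseteq\mathcal A}\ \inf_{a\in\mathcal K}Q(\mathcal K\cap a\Sigma^*),
$$
where the first supremum is over all chains.

Part 2) of the next theorem is a weighted form of the variational principle for packing dimension [8]–[10]. Its idea is taken from those works, and we include it for comparison.

**Theorem 2.** *Under the assumptions of Theorem 1, the following holds.*

1. *The supremum of $\bar{\mathrm H}(Y)$ over the input processes with all $\mathcal X_l$ finite is $\mathsf C_{\rm fin}$.*
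2. *Every input process satisfies, almost surely,*
$$\limsup_{l\to\infty}\frac{-\ln p_{X_l}(X_l)}{w(X_l)}\le\mathsf C_{\rm path}.$$
*For $0<r<\mathsf C_{\rm path}$, some input process with finite supports has $p_{X_l}(x)\le e^{-rw(x)}$ for all $l$ and $x\in\mathcal X_l$.*
3. $\mathsf C_{\rm path}\le\mathsf C_{\rm fin}\le\mathsf C_{\rm seq}\le\mathsf C$.

*Proof.* 1) Let $Y$ have finite supports, and let $s>\mathsf C_{\rm fin}$. Call $a$ *rich* if $Q(\mathcal L\cap a\Sigma^*)\ge s$. Prefixes of rich strings are rich, and no chain consists of rich strings only. The realizations $(x_1,\dots,x_l)$ of positive probability with $x_l$ rich therefore form a finitely branching tree without an infinite path. By König's lemma, some $\mathcal X_d$ contains no rich string.

Since $\mathcal X_d$ is finite, $\mathcal B=\mathcal L\cap\mathcal X_d\Sigma^*$ has $G_{\mathcal B}(s)<\infty$. For $l\ge d$, inequality (3) gives $\mathrm H(X_l)\le s\,\mathrm E[w(X_l)]+\ln G_{\mathcal B}(s)$. Thus $\bar{\mathrm H}(Y)\le s$.

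For the lower bound, let $0<r<\mathsf C_{\rm fin}$, and fix a chain with $Q(\mathcal L\cap a_k\Sigma^*)>r$ for all $k$. We grow a string tree with a distinguished path $c_0=\varepsilon,c_1,c_2,\dots$. In stage $n$, give each node on level $n-1$ one unused child, and take the child $c_n$ of $c_{n-1}$ from the chain. Let $W_n$ be the largest weight now in use. By Lemma 1, there is $t_n>1+n2^nW_n$ such that
$$\mathcal S_n=(\mathcal L\cap c_{n-1}\Sigma^*)[t_n]$$
has at least $e^{rt_n}$ elements. These strings are unused, and we attach them as further children of $c_{n-1}$.

From $c_{n-1}$, the process moves to $c_n$ with probability $\frac12$, and otherwise to a uniform element of $\mathcal S_n$. All other moves are forced. The supports are finite, and $\mathrm P[X_n\in\mathcal S_n]=2^{-n}$. Hence
$$
\mathrm H(X_n)\ge2^{-n}rt_n,\qquad\mathrm E[w(X_n)]\le2^{-n}t_n+W_n\le(1+1/n)\,2^{-n}t_n,
$$
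and $\bar{\mathrm H}(Y)\ge r$.

2) For $a\in\mathcal X_l$, the number $p(a)=p_{X_l}(a)$ is the probability that $a$ is ever visited. Fix $s>\mathsf C_{\rm path}$, and let $\mathcal B$ consist of those $a\in\bigcup_l\mathcal X_l$ with $p(a)\le e^{-sw(a)}$. Let $I$ be the event that infinitely many strings of $\mathcal B$ are visited. It suffices to show that $\mathrm P[I]=0$.

Suppose not, and let $\mathcal K=\{a\in\mathcal B:\mathrm P[I\text{ and }a\text{ is visited}]>0\}$. Since $\mathcal B$ is countable, almost surely on $I$ all visited strings of $\mathcal B$ lie in $\mathcal K$. So $\mathcal K\neq\emptyset$, and for each $a\in\mathcal K$, infinitely many strings of $\mathcal K\cap a\Sigma^*$ are visited with positive probability. The Borel–Cantelli lemma gives
$$
G_{\mathcal K\cap a\Sigma^*}(s)\ge\sum_{b\in\mathcal K\cap a\Sigma^*}p(b)=\infty.
$$
This implies $\mathsf C_{\rm path}\ge s$, a contradiction.

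Now let $0<r<\mathsf C_{\rm path}$, and choose $\mathcal K\ne\emptyset$ with $Q(\mathcal K\cap a\Sigma^*)>r$ for all $a\in\mathcal K$. This inequality also holds for $a=\varepsilon$, and it forces $\mathcal K\subseteq\mathcal L$. Grow a string tree by treating its nodes one at a time, in order of level. As children of $a$, take a set $(\mathcal K\cap a\Sigma^*)[t]$ of at least $e^{rt}$ unused strings, which exists by Lemma 1. If the process always moves to a uniformly chosen child, each such child $x$ has probability at most $e^{-rt}\le e^{-rw(x)}$.

3) The last process has finite supports and entropy rate at least $r$, so 1) gives the first inequality. The second follows from 1) and Lemma 3, and the third from Definition 3. ∎

> **Example 3: The four capacities differ.** With $\mathcal E$ from Example 2 and unit symbol weights, we have the following values.
>
> | $\mathcal A$ | $\mathsf C_{\rm path}$ | $\mathsf C_{\rm fin}$ | $\mathsf C_{\rm seq}$ | $\mathsf C$ |
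> |---|---|---|---|---|
> | $\{\mathtt0,\mathtt1\}^+$ | $\ln2$ | $\ln2$ | $\ln2$ | $\ln2$ |
> | $\mathtt a^+(\varepsilon\cup\mathcal E)$ | $0$ | $\ln2$ | $\ln2$ | $\ln2$ |
> | $\{\mathtt a^n\mathtt b^k:1\le k\le n\}(\varepsilon\cup\mathcal E)$ | $0$ | $0$ | $\ln2$ | $\ln2$ |
> | $\mathcal E$ | $0$ | $0$ | $0$ | $\ln2$ |
>
> In the first row, take $\mathcal K=\mathcal A$. In the other rows, the accepted extensions of a string ending in $\mathtt c$ have $Q=0$. In the second row, a set $\mathcal K$ with positive infimum would therefore lie in $\mathtt a^+$, which is impossible, while the chain $\mathtt a^k$ gives $\mathsf C_{\rm fin}=\ln2$. In the third row, every chain reaches a string ending in $\mathtt c$, while Lemma 2 with $u=\mathtt a^d\mathtt b^d$ gives $\mathsf C_{\rm seq}=\ln2$.

For a finite union of systems on disjoint alphabets, each of the four capacities is the maximum over the components. By rescaling the weights in each row of Example 3 and taking unions, we obtain every nondecreasing quadruple of nonnegative reals (for all zeros, take $\mathtt c^+$). So part 3) of Theorem 2 is the only general relation among them.

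## VII. Context-Free Constraints

In this section, $\Sigma$ is finite and $w$ is additive, which implies $\mathsf C<\infty$. We refer to [13] for grammars and pushdown automata.

A grammar is in *Greibach form* if all rules read $N\to\sigma N_1\cdots N_k$, with $\sigma\in\Sigma$ and $k\ge0$ nonterminals. It is *reduced* if each nonterminal occurs in some derivation of a terminal string from the start symbol $S$. Every grammar for a nonempty subset of $\Sigma^+$ can be brought into reduced Greibach form effectively, preserving unambiguity [14].

Let $L(N)$ be the language generated from $N$, and let
$$
U_N=\{u\in\Sigma^*: S\Rightarrow^* uN\beta\text{ for some }\beta\}.
$$
We call $N$ *late* if $\delta$ is unbounded on $U_N$. The limit (2) now becomes a finite maximum.

**Theorem 3.** *Let $\Sigma$ be finite and $w$ additive. If the set $\mathcal L\neq\emptyset$ of live strings is generated by a reduced grammar in Greibach form, then the maximum entropy rate is*
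$$
\mathsf C_{\rm seq}=\max_{N\text{ late}}Q(L(N)).
$$

*Proof.* Let $N$ be late. For every $d$ there are $u,v\in\Sigma^*$ with $\delta(u)\ge d$ and $uL(N)v\subseteq\mathcal L$. Lemma 2 gives $\mathsf C_{\rm seq}\ge Q(L(N))$.

For the converse, let $m$ be the number of rules, $\kappa$ the greatest length of a right-hand side, and $w_0$ the smallest symbol weight. Let $d\ge2$ exceed all values of $\delta$ on the sets $U_N$ with $N$ not late.

Let $a\in\mathcal A_d$, let $u$ be its $d$th shortest accepted prefix, and let $n$ be the length of $u$. Then
$$
w(a)\ge d\,w(u)\ge dw_0n.\tag{7}
$$
After $n$ steps, a leftmost derivation of $a$ has reached $uN_1\cdots N_k$ with $1\le k\le\kappa n$. Each $U_{N_i}$ contains a string with prefix $u$, so each $N_i$ is late. In particular, late nonterminals exist, because $\mathcal A_d$ contains almost all members of any chain.

Let $s>\max_{N\text{ late}}Q(L(N))$, and let $g\ge1$ bound $G_{L(N)}(s)$ for all late $N$. There are at most $m^n$ choices for the first $n$ steps. For each choice that occurs above, the strings derivable from $uN_1\cdots N_k$ have generating function at most $g^{\kappa n}$ at $s$. With (7), we obtain for every $\gamma>0$
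$$
G_{\mathcal A_d}(s+\gamma)\le\sum_{n\ge1}\bigl(m\,g^{\kappa}e^{-\gamma dw_0}\bigr)^n.
$$
The series converges for large $d$. Hence $\mathsf C_{\rm seq}\le s+\gamma$, and the claim follows. ∎

For unambiguous grammars, the combinatorial capacity can be calculated from a polynomial system, as shown by Kuich [15]. We show that the maximum entropy rate can be calculated for deterministic languages, but not for unambiguous ones.

**Theorem 4.** *Consider systems over finite alphabets, with positive integer symbol weights, that have an input process.*

1. *If $\mathcal A$ is given by a deterministic pushdown automaton, then $e^{\mathsf C_{\rm seq}}$ is an algebraic number and can be computed exactly.*
2. *If $\mathcal A$ is given by an unambiguous context-free grammar, then it is undecidable whether $\mathsf C_{\rm seq}=\mathsf C$. This remains true under the promise that all accepted strings are live, $\mathsf C=\ln2$, and $\mathsf C_{\rm seq}\in\{0,\ln2\}$.*

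*Proof.* 1) We may assume that the automaton makes no $\varepsilon$-move in a final state [13, Ch. 10]. An accepted string is then live exactly when the final configuration reached on it admits a run that visits final states infinitely often. For any pushdown system, the configurations admitting such a run form an effectively regular set [16]. With each stack symbol, store the state of a deterministic finite automaton for this set that reads the stack from the bottom. The pushdown automaton can then test liveness from its state and its top stack symbol.

Let $\hat{\mathcal L}$ arise from $\mathcal L$ by marking, in each string, the last symbol of every accepted prefix. The automaton can check the marks while reading, so $\hat{\mathcal L}$ is effectively deterministic context-free. We can therefore construct an unambiguous grammar for it [17] and bring it into reduced Greibach form. Erasing the marks is injective on $\hat{\mathcal L}$, so it yields an unambiguous reduced grammar in Greibach form for $\mathcal L$.

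The counterpart $\hat U_N$ of $U_N$ in the marked grammar is effectively context-free, and the number of marks in each of its strings equals $\delta$ of the unmarked string. Thus $N$ is late exactly when deleting all unmarked symbols from the strings of $\hat U_N$ leaves an infinite language. This is decidable [13].

Finally, put $z=e^{-s}$. By unambiguity, the numbers $x_N=G_{L(N)}(s)$ form the least solution in $[0,\infty]$ of
$$
x_N=\sum_{N\to\sigma N_1\cdots N_k}z^{w(\sigma)}x_{N_1}\cdots x_{N_k}.
$$
Since the grammar is reduced, $G_{L(N)}(s)$ is finite exactly when the equations for the nonterminals reachable from $N$ have a finite nonnegative solution. This is a first-order condition on $z$ over the reals, with integer coefficients. By effective quantifier elimination [18], the supremum of the $z\in(0,1)$ satisfying it is a computable algebraic number. This supremum is $e^{-Q(L(N))}$, and Theorem 3 completes the proof of 1).

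2) By the standard reduction from Post's correspondence problem, it is undecidable whether two unambiguous grammars generate disjoint languages $L_1,L_2$ [13]. With new symbols $\mathtt0,\mathtt1,\mathtt a,\mathtt b,\mathtt c,\#$ and with $\mathcal E$ from Example 2, let
$$
\mathcal D=\bigcup_{k\ge0}(L_1\mathtt b)^k(L_2\mathtt b)^*\,\#\,\mathtt a^k,\qquad\mathcal A=\mathcal D(\varepsilon\cup\mathcal E).
$$
If $S_i$ is the start symbol for $L_i$, then $\mathcal D$ is generated by
$$
D\to S_1\mathtt bD\mathtt a\mid D',\qquad D'\to S_2\mathtt bD'\mid\#.
$$
This grammar is unambiguous, because the number of $\mathtt a$'s fixes $k$ and the $\mathtt b$'s fix the factors. As $\mathcal D$ and $\mathcal E$ use disjoint alphabets, we also obtain an unambiguous grammar for $\mathcal A$. Every accepted string is live, since $\mathtt c$ can be appended indefinitely.

Give $\mathtt0$ and $\mathtt1$ weight $1$. If there are $K$ other symbols, give each of them weight $K$. Since $K2^{-K}<1$, we have $G_{\mathcal D}(\ln2)<\infty$, and hence $\mathsf C=\ln2$.

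Suppose that $y\in L_1\cap L_2$. Then $u=(y\mathtt b)^d\#\mathtt a^d$ has the accepted prefixes $(y\mathtt b)^d\#\mathtt a^k$ for $0\le k\le d$. Moreover, $u\{\mathtt0,\mathtt1\}^*\mathtt c\subseteq\mathcal L$. Lemma 2 gives $\mathsf C_{\rm seq}=\ln2$.

Suppose that $L_1\cap L_2=\emptyset$. Then the part before $\#$ determines $k$, so an accepted string has only one prefix in $\mathcal D$. All its other accepted prefixes end in $\mathtt c$. For $d\ge2$, every $a\in\mathcal A_d$ therefore has the form $x\mathtt c^n$ with $x\in\mathcal A$ and $w(a)\ge d\,w(x)$. Since also $w(a)\ge n$, we have for $s>\ln2$ and $\gamma>0$
$$
G_{\mathcal A_d}(s/d+\gamma)\le G_{\mathcal A}(s)\sum_{n\ge0}e^{-\gamma n}<\infty.
$$
Thus $Q(\mathcal A_d)\le(\ln2)/d$ and $\mathsf C_{\rm seq}=0$. An algorithm that separates the two cases would decide disjointness. ∎

## VIII. Conclusions

For constrained systems with finite combinatorial capacity and at least one input process, we showed that the maximum entropy rate equals the sequential capacity and that a uniquely decodable maxentropic process exists. This turns the upper bound of [5] into an identity and determines when that bound is tight. The constraints and the positive weights are otherwise arbitrary. Requiring finite supports or pathwise rates can lower the value, and we gave a formula for each case. With integer symbol weights, the maximum is computable for deterministic context-free constraints, while tightness of the combinatorial bound is undecidable for unambiguous ones. Our constructions use non-stationary processes with unbounded block lengths; the maximum under stationarity or bounded block lengths is not determined here.
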